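\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{On the rates of convergence that one prior can attain\\ in a misspecified boundary model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{SUMMARY}
\end{center}

We study binary classification with a uniform design, a H\"older boundary and a likelihood that assumes a fixed noise level, when the true regression function may vanish like a power of the distance to the boundary. We determine exactly which polynomial rates for the excess risk, as functions of the smoothness and the margin exponent, can be attained uniformly by the posterior of a prior that does not depend on the sample size. In particular, such a prior can adapt to smoothness when the regression function jumps at the boundary, in which case $\alpha$-coverings exist with a fixed $\alpha$. But every prior that does so has rate exponent at most $1/2$ under each weaker margin condition, even for a flat boundary, and $1/2$ is sharp. Priors that depend on the sample size escape the restriction. The cause is the usual prior mass condition, which is necessary for a fixed prior and which forces slow convergence under misspecification.

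\vspace{0.1in}
\noindent\textit{Some key words}: Adaptation; $\alpha$-covering; Bayesian nonparametrics; Lower bound; Margin condition; Misspecification.

\section{INTRODUCTION}

Much of the appeal of Bayesian nonparametrics lies in adaptation. A single prior, chosen before the sample size is known, can give a nearly optimal rate over a whole scale of smoothness classes. When the true distribution $P_0$ lies outside the model, the natural target is the member $P^*$ closest to it in Kullback--Leibler divergence, and one may ask whether adaptation survives.

Kleijn \& van der Vaart (2006) obtain rates of convergence to $P^*$ from two assumptions. One is a lower bound on the prior mass near $P^*$. The other is that the alternatives at distance $\epsilon$ can be covered by a limited number of convex sets $A_j$ with
\begin{equation}\label{weak}
\inf_{P\in A_j}\sup_{0<\alpha<1}-\log E_0(p/p^*)^\alpha\ge\epsilon^2/4 .
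\end{equation}
Lian (2007) reaches similar conclusions by the martingale method of Walker (2003, 2004). He uses $\alpha$-coverings, for which
\begin{equation}\label{strong}
\inf_{P\in A_j}-\log E_0(p/p^*)^\alpha\ge\epsilon^2/4
\end{equation}
with one value of $\alpha$, and remarks that he knows no example in which the difference matters. For a single convex set the two requirements are qualitatively equivalent (Ramamoorthi et al., 2015, Proposition 2). The issue is therefore what happens when $\alpha$ has to decrease with $\epsilon$.

Classification is a natural place to look. If the regression function jumps at the boundary between the classes, Li \& Ghosal (2017) and Syring \& Martin (2020) give posterior distributions that adapt to the smoothness of the boundary. Without a jump, the optimal rate also depends on a margin exponent $\kappa>1$ (Mammen \& Tsybakov, 1999). There are estimators that adapt to both quantities (Tsybakov, 2004; Tsybakov \& van de Geer, 2005). Results for posterior distributions typically raise the likelihood to a vanishing power, which depends on $\kappa$ or is learned from the data (Gr\"unwald, 2012; Gr\"unwald \& Mehta, 2020; Syring \& Martin, 2023).

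On the negative side, Gr\"unwald \& Langford (2007) construct a countable classification model in which the posterior is inconsistent for priors with polynomial tails. Zhu \& Srebro (2025) find the worst-case limiting error of the related two-part code rule. These results, the closest to ours, concern unfavourable priors. They leave open whether a better prior would repair the ordinary posterior.

We answer this for a boundary of smoothness $s$ over $[0,1]^D$, with a uniform design and a likelihood whose noise level is fixed. Put
\[
r(s,\kappa)=\frac{\kappa}{2\kappa-1+\rho},\qquad \rho=\frac Ds .
\]
For $s>D$ this is the minimax exponent of the excess risk under the margin condition (Tsybakov, 2004). Our main result says that a prior not depending on $n$ can attain a monotone family of exponents $\chi(s,\kappa)$, uniformly over the classes defined in \S 2, if and only if
\[
\min\{\chi(s,1),\chi(s',\kappa)\}\le r(s,\kappa)\qquad\mbox{for all }s,s',\kappa .
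\]
It follows that such a prior can adapt to all $s>D$ for any one value of $\kappa$, but never for two. For every larger value its exponent is at most $1/2$. The case $\kappa=1$ is the one in which (\ref{strong}) holds, while for $\kappa>1$ in general only (\ref{weak}) does. Thus the step from one condition to the other changes what any prior can achieve. A sequence of priors can attain all the optimal exponents at once, so dependence on $n$ is worth a power of $n$.

The model and the consequences of Walker's identity that we need are in \S 2. In \S 3 we prove the lower bound and construct priors that match it. The scope of the results is discussed in \S 4.

\section{PRELIMINARIES}

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $Y\in\{-1,1\}$ and $X$ has the uniform distribution $\mu$ on $[0,1]^D\times[0,1]$. Points are written $x=(u,t)$. The true distribution is determined by $\eta(x)=E(Y\mid X=x)$, and $E_\eta$ denotes expectation under it. A classifier is a measurable function $f$ of $x$ with values $\pm1$. For a fixed $b>0$ the model consists of all the densities
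\[
p_f(x,y)=\frac{e^{byf(x)}}{2\cosh b}.
\]
It is correct when $\eta=\theta f$ for some $f$, where $\theta=\tanh b$. Since $b$ is arbitrary, Gibbs posteriors for the misclassification loss with any constant learning rate are included. A prior is any probability measure on a set of classifiers for which $(f,x)\mapsto f(x)$ is measurable. We call it \emph{fixed} if it does not depend on $n$.

Below, $\eta\ne0$ almost everywhere. The Kullback--Leibler minimizer is then $p^*=p_{f^*}$ with $f^*={\rm sign}\,\eta$, and
\[
E_\eta\log\frac{p^*}{p_f}=2b\Delta_\eta(f),\qquad \Delta_\eta(f)=\int_{\{f\ne f^*\}}|\eta|\,d\mu .
\]
The quantity $\Delta_\eta(f)$ is also the excess probability of misclassification. We drop its subscript when $\eta$ is clear. With
\[
R_n(f)=\exp\Big\{b\sum_{i=1}^nY_i(f-f^*)(X_i)\Big\},\qquad L_n(A)=\int_AR_n\,d\Pi ,
\]
the posterior is $\Pi^n(A)=L_n(A)/\int R_n\,d\Pi$.

For a function $g$ on $[0,1]^D$, let $f_g(u,t)=1$ if $t\le g(u)$ and $f_g(u,t)=-1$ otherwise. For $s>0$, let $\cH^s$ be the set of $g:[0,1]^D\to[1/4,3/4]$ such that each partial derivative $h$ of order $0\le i<s$ exists and satisfies
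\[
|h(u)|\le1,\qquad |h(u)-h(u')|\le\|u-u'\|_\infty^{\min(1,s-i)} .
\]
These sets decrease as $s$ increases. We call $g$ \emph{interior} to $\cH^s$ if it takes values in $(1/4,3/4)$ and satisfies these bounds with a factor smaller than one. The flat boundary $g\equiv1/2$ is interior to every $\cH^s$.

Fix $0<a\le\theta$. For $\kappa\ge1$ define
\[
\cM_\kappa(g)=\{\eta:\ a|t-g(u)|^{\kappa-1}\le f_g(u,t)\eta(u,t)\le1\mbox{ a.e.}\},\qquad
\cM^s_\kappa=\bigcup_{g\in\cH^s}\cM_\kappa(g).
\]
The set $\cM_\kappa(g)$ is closed in $L_1(\mu)$, increases with $\kappa$, and contains the well-specified case $\theta f_g$. At least half of a set of measure $v$ lies at vertical distance $v/4$ or more from the graph of $g$. Hence every $\eta\in\cM_\kappa(g)$ satisfies Tsybakov's condition
\begin{equation}\label{margin}
\mu(f\ne f^*)\le C\Delta_\eta(f)^{1/\kappa},
\end{equation}
with $C$ depending only on $a$ and $\kappa$. For $\kappa>1$ we call $\eta\in\cM_\kappa(g)$ \emph{degenerate} if $|\eta(u,t)|=a|t-g(u)|^{\kappa-1}$ on some strip $|t-g(u)|<t_0$. Degenerate functions are dense in $\cM_\kappa(g)$, since the strip can be arbitrarily thin.

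The \emph{exponent} of a prior, or of a sequence of priors, is
\[
\chi_\Pi(s,\kappa)=\sup\Big\{z\ge0:\ \sup_{\eta\in\cM_\kappa^s}E_\eta\Pi^n(\Delta_\eta>n^{-z})\to0\Big\}.
\]
It is nondecreasing in $s$ and nonincreasing in $\kappa$. We call any function with these two properties \emph{monotone}.

Walker's identity says that a new observation multiplies $L_n(A)$ by the ratio to $p^*$ of the predictive density restricted to $A$. We apply it to $\log L_n(A)$ instead of a power of $L_n(A)$. Write $\beta=e^{2b}$ and $B(v)=\{f:\mu(f\ne f^*)\le v\}$.

\begin{lemma}\label{lem:key}
Let $\eta$ and $\eta'$ have the same sign $f^*$, and let $A\subset B(v)$ with $\Pi(A)>0$. Then
\begin{align}
|E_\eta\log L_n(A)-\log\Pi(A)|&\le\beta nv,\label{k1}\\
|E_\eta\log L_n(A)-E_{\eta'}\log L_n(A)|&\le\beta nv\|\eta-\eta'\|_\infty .\label{k2}
\end{align}
If also $A'\subset A$ and $E_\eta\Pi^n(A')\ge\varepsilon>0$, then
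\begin{equation}\label{k3}
E_\eta\log L_n(A)\le E_\eta\log L_n(A')+\log(2/\varepsilon)+\beta(8nv/\varepsilon)^{1/2}.
\end{equation}
\end{lemma}
\textit{Proof}. Let $L^{(i)}$ be $L_n(A)$ computed without the $i$th observation. Let $\pi_i(x)$ be the probability that $f(x)\ne f^*(x)$ under the corresponding posterior conditioned on $A$. Then $\log L_n(A)-\log L^{(i)}=\ell_i(X_i,Y_i)$, where
\[
\ell_i(x,y)=\log\{1+\pi_i(x)(e^{-2byf^*(x)}-1)\}.
\]
By concavity of the logarithm, $-2b\pi_i\le\ell_i\le(\beta-1)\pi_i$. So, whatever the other observations are,
\begin{equation}\label{increment}
|\ell_i(x,y)|\le\beta\pi_i(x),\qquad\int\pi_i\,d\mu\le v .
\end{equation}
Adding the observations one at a time gives (\ref{k1}). Changing their densities one at a time from $\{1+y\eta(x)\}/2$ to $\{1+y\eta'(x)\}/2$ gives (\ref{k2}).

The Efron--Stein inequality states that ${\rm var}\,Z\le\sum_iE(Z-Z_i)^2$ whenever $Z_i$ does not involve the $i$th observation (Boucheron et al., 2013, Theorem 3.1). With (\ref{increment}) it gives ${\rm var}\log L_n(A)\le\beta^2nv$, and the same bound for $A'$. Thus $W=\log L_n(A)-\log L_n(A')$ has variance at most $4\beta^2nv$. With probability at least $\varepsilon/2$ we have $\Pi^n(A')\ge\varepsilon/2$, and then $W\le\log(2/\varepsilon)$. Chebyshev's inequality yields (\ref{k3}). $\Box$

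\medskip
The next proposition relates $\kappa$ to the two covering conditions.

\begin{proposition}\label{prop:cover}
Let $\eta\in\cM_\kappa(g)$ with $g\in\cH^s$. There is $0<c<1$ such that, whenever $\Delta_1=\Delta(f_1)>0$, every mixture $p$ of $\{p_f:\mu(f\ne f_1)\le c\Delta_1\}$ satisfies
\[
-\log E_\eta(p/p^*)^\alpha\ge\tfrac12bc\,\Delta_1^{2-1/\kappa}\qquad\mbox{for }\alpha=c\Delta_1^{1-1/\kappa}.
\]
If $\kappa>1$ and $\eta$ is degenerate, then for each $\alpha>0$ we have $E_\eta(p_f/p^*)^\alpha>1$ for $f=f_{g+z}$ and all sufficiently small constants $z>0$.
\end{proposition}
\textit{Proof}. As in (\ref{increment}), $E_\eta|\log(p/p_{f_1})|\le\beta c\Delta_1$. Take $c\le b/\beta$ and put $\ell=\log(p/p^*)$. Then $|\ell|\le2b$ and $E_\eta\ell\le-b\Delta_1$, and (\ref{margin}) gives $E_\eta\ell^2\le C\Delta_1^{1/\kappa}$. Hence
\[
E_\eta e^{\alpha\ell}\le1-\alpha b\Delta_1+C\beta\alpha^2\Delta_1^{1/\kappa},
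\]
which proves the first claim for small $c$. For the second, use
\[
E_\eta(p_f/p^*)^\alpha=1+\sinh(2b\alpha)\int_{\{f\ne f^*\}}\{\tanh(b\alpha)-|\eta|\}\,d\mu .\quad\Box
\]

Consider the semi-metric $(2bc)^{1/2}|\Delta(f)^{1-1/(2\kappa)}-\Delta(f')^{1-1/(2\kappa)}|$. The convex sets in Proposition \ref{prop:cover} give coverings that satisfy (\ref{weak}) for every $\epsilon$. These can be taken countable, and finite on the totally bounded submodel $\{p_{f_g}:g\in\cH^s\}$. For $\kappa=1$ they satisfy (\ref{strong}) with $\alpha=c$. For a degenerate $\eta\in\cM_\kappa(1/2)$, no $\alpha$ satisfies (\ref{strong}) for all small $\epsilon$, even on that submodel. This supplies the example missing in Lian (2007).

\section{RATES OF CONVERGENCE}

\subsection{Prior mass forces slow convergence}

Given $s>0$, $\kappa>1$ and $\zeta>0$, put $\delta_n=n^{-r(s,\kappa)}$ and $V_n=\delta_n^{1/\kappa}$. Since $nV_n^{2\kappa-1+\rho}=1$, we have
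\begin{equation}\label{scales}
n\delta_n=(nV_n^{1-\rho})^{1/2}=V_n^{-\rho-(\kappa-1)}.
\end{equation}
Let $U_n(g)$ be the set of classifiers $f$ such that either $\mu(f\ne f_g)\le\zeta\delta_n$, or $f=f_g$ almost everywhere outside the strip $|t-g(u)|\le\zeta V_n$.

\begin{theorem}\label{th:lower}
Let $s>0$ and $\kappa>1$, and let $g_0$ be interior to $\cH^s$. There are $\zeta,c>0$, not depending on the prior, with the following property. Suppose that the priors $\Pi_n$ satisfy, for all large $n$,
\begin{equation}\label{mass}
\inf_{g\in\cH^s}\Pi_n\{U_n(g)\}\ge e^{-\zeta n\delta_n}.
\end{equation}
Then for every $\eta$ in a dense $G_\delta$ subset of $\cM_\kappa(g_0)$,
\[
\liminf_{n\to\infty}E_\eta\Pi^n(\Delta_\eta\le c\,\delta_n/\log n)=0 .
\]
\end{theorem}

In the well-specified case, a Kullback--Leibler neighbourhood of radius $\epsilon_n$ has the form $\{f:\mu(f\ne f_g)\le c'\epsilon_n^2\}$. So (\ref{mass}) follows from condition 2) in Theorem 1 of Lian (2007), if that condition holds uniformly over $\cH^s$ with $\epsilon_n^2=o(\delta_n)$.

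Condition (\ref{mass}) makes the marginal likelihood large, because some boundary in $\cH^s$ fits the noise. The difficulty is that an arbitrary prior may also charge much rougher classifiers that fit the noise while having small excess risk. We handle these by strengthening the margin in small steps and following the marginal likelihood along the way.

\medskip\noindent
\textit{Proof}. We omit the subscripts of $\delta_n$ and $V_n$. In the first two steps $\eta\in\cM_\kappa(g_0)$ is degenerate and $n$ is large, so that $|\eta|\le V^{\kappa-1}$ on the strip $|t-g_0(u)|\le V$.

\smallskip
\textit{Step 1}. We show that, for a constant $c_1>0$ not depending on $\eta$,
\begin{equation}\label{gain}
E_\eta\log L_n\{B(V)\}\ge c_1n\delta .
\end{equation}
Let $m=\lceil V^{-1/s}\rceil$ and $N=m^D$, so that $V^{-\rho}\le N\le2^DV^{-\rho}$. Take a nonzero smooth function $0\le\phi\le1$ with compact support in $(0,1)^D$. For $\omega\in\{0,1\}^N$, indexed by $j\in\{0,\ldots,m-1\}^D$, put
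\[
g_\omega(u)=g_0(u)+c_0V\sum_j\omega_j\phi(mu-j),\qquad f_\omega=f_{g_\omega}.
\]
Since $V\le2^sm^{-s}$, we can fix $c_0\le1/400$ so that every $g_\omega$ belongs to $\cH^s$.

Let $S_j$ be the region between the graph of $g_0$ and the $j$th bump. Its measure is $q=c_0(V/N)\int\phi$. We have
\[
\log R_n(f_\omega)=2b\sum_j\omega_jZ_j,\qquad Z_j=\sum_iY_i1\{X_i\in S_j\}.
\]
Here $nq$ is of order $V^{2-2\kappa}\to\infty$, and $nq\le c_0V^{2-2\kappa}$. Therefore
\[
|E_\eta Z_j|\le nqV^{\kappa-1}\le(nq)^{1/2}/20 .
\]
The variance $\sigma_j^2$ of $Z_j$ is at least $nq/2$, and its fourth central moment is at most $3\sigma_j^4+4\sigma_j^2\le4\sigma_j^4$. H\"older's inequality gives $E_\eta|Z_j-E_\eta Z_j|\ge\sigma_j/2$, so
\[
E_\eta Z_j^+\ge\sigma_j/4-(nq)^{1/2}/20\ge(nq)^{1/2}/8 .
\]
By (\ref{scales}),
\begin{equation}\label{overfit}
E_\eta\max_\omega\log R_n(f_\omega)\ge\frac b4N(nq)^{1/2}\ge2c_1n\delta,\qquad c_1=\frac b8\Big(c_0\int\phi\Big)^{1/2}.
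\end{equation}

Take $\zeta\le c_0$. Both kinds of classifier in $U_n(g_\omega)$ satisfy
\[
\mu(f\ne f_\omega)\le2\zeta V,\qquad\int_{\{f\ne f_\omega\}}|\eta|\,d\mu\le2\zeta\delta .
\]
In particular $U_n(g_\omega)\subset B(V)$. Let $\bar f_\omega$ be the mean of $f$ under the prior conditioned on $U_n(g_\omega)$, and put $W_\omega=b\sum_iY_i(\bar f_\omega-f_\omega)(X_i)$. By Jensen's inequality and (\ref{mass}), for every $\omega$,
\begin{equation}\label{jensen}
\log L_n\{B(V)\}\ge-\zeta n\delta+\log R_n(f_\omega)+W_\omega .
\end{equation}
The terms of $W_\omega$ are bounded by $2b$. Moreover $|E_\eta W_\omega|\le4b\zeta n\delta$ and ${\rm var}\,W_\omega\le8b^2\zeta nV$. Bernstein's inequality and a union bound over the $2^N$ values of $\omega$ give
\[
E_\eta\max_\omega|W_\omega|\le4b\zeta n\delta+C\{(\zeta nVN)^{1/2}+N\}\le\{C'\zeta^{1/2}+o(1)\}n\delta .
\]
The last step uses (\ref{scales}) and $\kappa>1$. For $\zeta$ small enough, (\ref{overfit}) and (\ref{jensen}) now imply (\ref{gain}).

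\smallskip
\textit{Step 2}. Put $c=c_1/(16\beta)$, $\gamma_n=c\delta/\log n$ and
\[
F_n(\eta')=E_{\eta'}\Pi^n(\Delta_{\eta'}\le\gamma_n).
\]
Let $v_k=2^{-k}V$, and let $J$ be the first $k$ with $v_k\le c_1\delta/(4\beta)$. For large $n$ we have $1\le J\le2\log n$. Define
\[
\eta_k=(1-\lambda_k)\eta+\lambda_kf^*,\qquad\lambda_0=0,\qquad\lambda_k=\gamma_n/v_k\quad(1\le k\le J).
\]
All the $\lambda_k$ are at most $1/\log n$. Hence $\eta_k\in\cM_\kappa(g_0)$ and $\|\eta_k-\eta\|_\infty\le1/\log n$. We claim that
\begin{equation}\label{path}
\min_{1\le k\le J}F_n(\eta_k)\to0 .
\end{equation}

Suppose that the minimum is at least $\varepsilon>0$ for some large $n$. Since $|\eta_k|\ge\lambda_k$, the set $\{\Delta_{\eta_k}\le\gamma_n\}$ is contained in $B(v_k)$. Thus $E_{\eta_k}\Pi^n\{B(v_k)\}\ge\varepsilon$ for $1\le k\le J$. In particular each $B(v_k)$ has positive prior mass, and $G_k=E_{\eta_k}\log L_n\{B(v_k)\}$ is finite.

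We have $v_{k-1}\|\eta_k-\eta_{k-1}\|_\infty\le v_{k-1}\lambda_k=2\gamma_n$. Applying (\ref{k2}) and then (\ref{k3}), we find
\begin{align*}
G_{k-1}&\le E_{\eta_k}\log L_n\{B(v_{k-1})\}+2\beta n\gamma_n\\
&\le G_k+2\beta n\gamma_n+\log(2/\varepsilon)+\beta(8nv_{k-1}/\varepsilon)^{1/2}.
\end{align*}
By (\ref{k1}), $G_J\le\beta nv_J\le c_1n\delta/4$. Also $2\beta nJ\gamma_n\le c_1n\delta/4$. Summing over $k$ and using (\ref{gain}) gives
\[
c_1n\delta\le G_0\le\tfrac12c_1n\delta+C_\varepsilon\{\log n+(nV)^{1/2}\}.
\]
This is impossible for large $n$, because $n\delta$ is a positive power of $n$ and $(nV)^{1/2}=n\delta V^{\rho/2}$. So (\ref{path}) holds.

\smallskip
\textit{Step 3}. If $\eta,\eta'\in\cM_\kappa(g_0)$ and $\|\eta'-\eta\|_1\le z$, then
\[
F_n(\eta')\le E_\eta\Pi^n(\Delta_\eta\le\gamma_n+z)+nz .
\]
Letting $z\downarrow0$ shows that $F_n$ is upper semicontinuous. Thus $O_l=\bigcup_{n\ge l}\{F_n<1/l\}$ is open. By (\ref{path}) its closure contains every degenerate $\eta$, so it is dense. By Baire's theorem $\bigcap_lO_l$ is a dense $G_\delta$, and on it $\liminf F_n=0$. $\Box$

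\medskip
Adaptive priors for a boundary are usually designed to give enough mass to uniform balls at every smoothness. For such priors Theorem \ref{th:lower} rules out any polynomial rate.

\begin{corollary}\label{cor:usual}
Let $\Pi$ be the law of $f_h$ for a random function $h$. Suppose that, for a sequence of values of $s$ tending to zero,
\[
\inf_{g\in\cH^s}{\rm pr}(\|h-g\|_\infty\le\epsilon)\ge\exp(-\epsilon^{-D/s-o(1)})\qquad(\epsilon\to0).
\]
Then for each $\kappa>1$ there is a dense $G_\delta$ of $\eta\in\cM_\kappa(1/2)$ such that
\[
\liminf_{n\to\infty}E_\eta\Pi^n(\Delta_\eta\le n^{-z})=0\qquad\mbox{for all }z>0 .
\]
\end{corollary}
\textit{Proof}. Take $\epsilon=\zeta V_n$. By (\ref{scales}), condition (\ref{mass}) holds for each $s$ in the sequence. Intersect the resulting $G_\delta$ sets, and note that $r(s,\kappa)\to0$ as $s\to0$. $\Box$

\medskip
An example is the random histogram on $m^D$ equal cubes, with independent uniform heights and ${\rm pr}(m)\propto\exp(-m^D\log m)$. For $s\le1$ and $m=\lceil(2/\epsilon)^{1/s}\rceil$, the ball in the corollary has probability at least ${\rm pr}(m)\epsilon^{m^D}$.

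\subsection{The exponents of fixed priors}

One might hope to avoid Theorem \ref{th:lower} by giving up the prior mass condition. A fixed prior cannot do so without losing its rate in the well-specified case. To see this we iterate, over sample sizes, a comparison of the prior masses of two balls. Such comparisons are used for lower bounds by Castillo (2008).

\begin{lemma}\label{lem:mass}
Let $\Pi$ be fixed, let $0<z<1$, and put $\gamma_n=n^{-z}/\theta$. Suppose that
\[
E_{\theta f_g}\Pi^n\{f:\mu(f\ne f_g)\le\gamma_n\}\ge1/2
\]
for all $g\in\cH^s$ and $n\ge n_0$. Then, for some $C$ and all large $n$,
\[
\inf_{g\in\cH^s}\Pi\{f:\mu(f\ne f_g)\le\gamma_n\}\ge\exp(-Cn^{1-z}).
\]
\end{lemma}
\textit{Proof}. Take $f^*=f_g$, $n_k=2^kn_0$ and $A_k=B(\gamma_{n_k})$. Any two likelihoods based on $n_0$ observations have ratio at most $\beta^{n_0}$, so $\Pi(A_0)\ge\beta^{-n_0}/2$. Apply (\ref{k3}) at sample size $n_k$ to $A_k\subset A_{k-1}$, and then (\ref{k1}) to both sets. This gives
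\[
\log\Pi(A_{k-1})\le\log\Pi(A_k)+Cn_k^{1-z},
\]
with $C$ not depending on $g$ or $k$. Sum the geometric series up to the $k$ for which $n\le n_k<2n$. $\Box$

\medskip
For the constructions we use two standard facts. Put $\xi(f)=\log R_n(f)+2bn\Delta(f)$, which has mean zero and vanishes at $f^*$. Let $(f_i,f_i')$ be countably many pairs of classifiers, with weights $H_i\ge1$ such that $\sum_ie^{-H_i}\le C_0$. By Bernstein's inequality and a union bound, with probability at least $1-\varepsilon$,
\begin{equation}\label{bern}
|\xi(f_i)-\xi(f_i')|\le C\big[\{nH_i\,\mu(f_i\ne f_i')\}^{1/2}+H_i\big]\qquad\mbox{for all }i,
\end{equation}
where $C$ depends only on $b$, $C_0$ and $\varepsilon$.

Next, let $s_1,s_2,\ldots$ be positive numbers and $\rho_j=D/s_j$. For each $k\ge0$, the set $\cH^{s_j}$ contains a $2^{-k}$-net for the uniform norm with at most $\exp(K_j2^{k\rho_j})$ elements, where $K_j\ge1$ does not depend on $k$ (van der Vaart \& Wellner, 1996, Theorem 2.7.1). We write $\cF_{j,k}$ for the corresponding set of classifiers $f_g$.

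\begin{theorem}\label{th:main}
Let $\chi:(0,\infty)\times[1,\infty)\to[0,\infty)$ be monotone. There is a fixed prior with $\chi_\Pi\ge\chi$ everywhere if and only if
\begin{equation}\label{frontier}
\min\{\chi(s,1),\chi(s',\kappa)\}\le r(s,\kappa)\qquad\mbox{for all }s,s'>0\mbox{ and }\kappa\ge1 .
\end{equation}
\end{theorem}
\textit{Proof of necessity}. It is enough to prove (\ref{frontier}) for $\chi_\Pi$. Suppose that $\chi_\Pi(s,1)>r(s,\kappa)$, and choose $z$ with $r(s,\kappa)<z<\min\{1,\chi_\Pi(s,1)\}$. For $\eta=\theta f_g$ we have $\Delta_\eta(f)=\theta\mu(f\ne f_g)$, so Lemma \ref{lem:mass} applies.

If $\kappa>1$, the lemma gives (\ref{mass}). Theorem \ref{th:lower} with $g_0\equiv1/2$ then shows that $\chi_\Pi(s',\kappa)\le r(s,\kappa)$ for every $s'$.

If $\kappa=1$ we reach a contradiction. Bumps as in Step 1 and the Varshamov--Gilbert bound give, for small $\gamma$, at least $\exp(c\gamma^{-\rho})$ functions in $\cH^s$ at mutual $L_1$ distances greater than $2\gamma$. For $\gamma=\gamma_n$ the corresponding balls in Lemma \ref{lem:mass} are disjoint. Hence $n^{z\rho}=O(n^{1-z})$, that is, $z\le r(s,1)$.

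\medskip\noindent
\textit{Proof of sufficiency}. We give every classifier in the support of the prior a small patch on which it is certainly wrong. A patch of measure $\tau$ lowers the log likelihood by an amount of order $n\tau$. In this way a fixed prior imposes a penalty that grows with $n$.

\smallskip
\textit{The prior}. Let $s_1,s_2,\ldots$ list the positive rationals and the discontinuity points of $\chi(\cdot,1)$, and put $w_j=\chi(s_j,1)$. We may assume that some $w_j$ is positive, since otherwise $\chi\equiv0$. Call $(j,k)$ admissible if
\[
w_j>0,\qquad k\ge\max(30,\,j,\,K_j,\,\rho_j^{-2}).
\]
Condition (\ref{frontier}) gives $w_j\le r(s_j,1)$, which means $1/w_j-1\ge\rho_j$. For admissible pairs put
\[
\tau_k=k^52^{-k}\le1/8,\qquad\Lambda_{j,k}=k^52^{k(1/w_j-1)} .
\]
Let $f^{[k]}$ be the classifier equal to $1$ on the slab $t>1-\tau_k$ and to $f$ elsewhere. For each admissible $(j,k)$ and each $f\in\cF_{j,k}$, the prior places at $f^{[k]}$ a mass proportional to $e^{-2\Lambda_{j,k}}$. It is proper, because
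\begin{equation}\label{summable}
\sum_{(j,k)}|\cF_{j,k}|e^{-\Lambda_{j,k}}\le\sum_{k\ge30}ke^{k-k^5}\le1 .
\end{equation}

Fix $s$, $\kappa$ and $0<z<\chi_0=\chi(s,\kappa)$, and let $\eta\in\cM_\kappa^s$ and $\varepsilon>0$. On each slab $f^*=-1$ and $|\eta|\ge a_0=a8^{1-\kappa}$. So, for $f\in\cF_{j,k}$,
\begin{equation}\label{patch}
\Delta(f^{[k]})\ge\Delta(f)+a_0\tau_k,\qquad\xi(f^{[k]})=\xi(f)+\xi(f^{*[k]}).
\end{equation}

\smallskip
\textit{The numerator}. In this part constants do not depend on $\eta$, $n$, $j$ or $k$. Apply (\ref{bern}) to the pairs in $\cF_{j,l}\times(\cF_{j,l-1}\cup\{f^*\})$ with weight $3(K_j2^{l\rho_j}+j+l)$, where $l\ge0$ and $\cF_{j,-1}$ is empty. Include also the pairs $(f^{*[k]},f^*)$ with weight $k$. We work on the resulting event. For admissible $(j,k)$ put
\[
T=n2^{-k}+2^{k(1/w_j-1)} .
\]
Comparing $2^k$ with $n^{w_j}$ shows that $T\ge n^{1-w_j}$. Also $\xi(f^{*[k]})\le Ck^3T$.

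Let $f\in\cF_{j,k}$ and $v=\mu(f\ne f^*)$. Let $l_0$ be the first $l\ge0$ for which $2^{-l}\le v$ or $l=k$. For $l_0\le l\le k$ choose $f_l\in\cF_{j,l}$ with $\mu(f_l\ne f)\le2^{-l}$, taking $f_k=f$. In the chain $f^*,f_{l_0},\ldots,f_k$, the link ending at $f_l$ has disagreement at most $3\cdot2^{-l}$ and weight at most $9k2^{l\rho_j}$. Hence
\[
\xi(f)\le Ck^2\Big\{2^{k\rho_j}+\max_{l_0\le l\le k}(n2^{-l(1-\rho_j)})^{1/2}\Big\}.
\]
Both $2^{k\rho_j}$ and the term with $l=k$ are at most $T$. If that term is not the largest, then $\rho_j<1$ and $l_0<k$. In that case, with $\delta=n^{-r(s_j,\kappa)}$, inequality (\ref{margin}) bounds the maximum by
\[
(nv^{1-\rho_j})^{1/2}\le Cn\delta\{\Delta(f)/\delta\}^{(1-\rho_j)/(2\kappa)}\le Cn\big[\delta+\{\delta\Delta(f)\}^{1/2}\big].
\]
In either case the inequality of arithmetic and geometric means gives
\begin{equation}\label{chain}
\xi(f^{[k]})\le bn\Delta(f)+Ck^4(T+n\delta).
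\end{equation}

Now (\ref{frontier}) says that $r(s_j,\kappa)\ge\min(w_j,\chi_0)$. Therefore $n\delta\le T+n^{1-\chi_0}$. If $k\ge(\log_2n)^2$, then $T\ge2^{k\rho_j}\ge2^{\sqrt k}\ge n$. So for every admissible pair
\[
k^4n\delta\le k^4T+(\log_2n)^8n^{1-\chi_0}.
\]
On the other hand $ba_0n\tau_k+\Lambda_{j,k}\ge c_2k^5T$, where $c_2=\min(1,ba_0)$. From (\ref{patch}) and (\ref{chain}) we obtain
\[
\log R_n(f^{[k]})-\Lambda_{j,k}\le-bn\Delta(f^{[k]})-(c_2k-C_2)k^4T+C_2(\log n)^8n^{1-\chi_0}.
\]
For $k\ge C_2/c_2$ this implies
\begin{equation}\label{numerator}
\log R_n(f^{[k]})-\Lambda_{j,k}\le-bn\Delta(f^{[k]})+C_2(\log n)^8n^{1-\chi_0}.
\end{equation}
Only finitely many classifiers in the support have $k<C_2/c_2$, and their excess risks are bounded below by (\ref{patch}). By Chebyshev's inequality they too satisfy (\ref{numerator}), with probability tending to one uniformly in $\eta$.

\smallskip
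\textit{The denominator}. Since $\chi(s,1)\ge\chi_0>z$, the choice of the list ensures that some $j$ has $s_j\le s$ and $w_j>z$. For large $n$, the pair $(j,k)$ with $k=\lceil w_j\log_2n\rceil$ is admissible, and some $f\in\cF_{j,k}$ has $\mu(f^{[k]}\ne f^*)\le2\tau_k$. By Markov's inequality, with probability at least $1-\varepsilon$ at most $2n\tau_k/\varepsilon$ observations fall where these two classifiers differ. Then
\[
\log R_n(f^{[k]})-2\Lambda_{j,k}\ge-C(\log n)^5n^{1-w_j}.
\]
Combine this with (\ref{summable}) and (\ref{numerator}). With probability at least $1-2\varepsilon-o(1)$, uniformly in $\eta$,
\[
\Pi^n(\Delta>n^{-z})\le\exp\{-bn^{1-z}+C(\log n)^8(n^{1-\chi_0}+n^{1-w_j})\}.
\]
The right side tends to zero and $\varepsilon$ is arbitrary, so $\chi_\Pi(s,\kappa)\ge z$. $\Box$

\medskip
Say that a prior is \emph{adaptive at} $\kappa_0$ if $\chi_\Pi(s,\kappa_0)\ge r(s,\kappa_0)$ for all $s>D$.

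\begin{corollary}\label{cor:adapt}
If a fixed prior is adaptive at $\kappa_0\ge1$, then for every $s>D$,
\[
\chi_\Pi(s,\kappa)=r(s,\kappa_0)\quad(\kappa\le\kappa_0),\qquad\chi_\Pi(s,\kappa)\le1/2\quad(\kappa>\kappa_0).
\]
For every $\kappa_0\ge1$ there is a fixed prior, adaptive at $\kappa_0$, for which the last bound is an equality.
\end{corollary}
\textit{Proof}. For $s>D$, the exponent $r(s,\kappa)$ is strictly increasing in $s$ and strictly decreasing in $\kappa$, and it tends to $1/2$ as $s\downarrow D$.

Let $\kappa>\kappa_0$ and $\sigma>D$. Then $\chi_\Pi(\sigma,1)\ge r(\sigma,\kappa_0)>r(\sigma,\kappa)$, so (\ref{frontier}) gives $\chi_\Pi(s,\kappa)\le r(\sigma,\kappa)$. Now let $\sigma\downarrow D$.

For $s'>s$ we have $\chi_\Pi(s',\kappa_0)>r(s,\kappa_0)$, so (\ref{frontier}) gives $\chi_\Pi(s,1)\le r(s,\kappa_0)$. Monotonicity settles the case $\kappa\le\kappa_0$.

For existence, let $\chi$ take the stated values for $s>D$, with equality in the second case, and let $\chi(s,\kappa)=r(s,1)$ for $s\le D$. This function is monotone. If $s\le D$ or $\kappa\le\kappa_0$, then $\chi(s,1)\le r(s,\kappa)$. Otherwise $\chi(s',\kappa)\le1/2<r(s,\kappa)$ for all $s'$. Thus (\ref{frontier}) holds. $\Box$

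\medskip
For $\kappa_0=1$, large $s$ and $\kappa$ just above one, the optimal exponent is close to $1$, whereas that of the posterior is at most $1/2$.

\subsection{Priors that depend on the sample size}

It remains to show that the restriction comes from keeping the prior fixed. The idea that a penalty of order $n^{1/2}$, built from square roots, adapts to the margin is due to Tsybakov \& van de Geer (2005). We transfer it to posterior distributions, using the chaining functional of Talagrand (2005) in place of their wavelet penalty.

\begin{proposition}\label{prop:seq}
There is a sequence of priors, not depending on the data, whose exponent is at least $\min\{r(s,1),r(s,\kappa)\}$ for all $s>0$ and $\kappa\ge1$. In particular it is adaptive at every $\kappa$.
\end{proposition}
\textit{Proof}. Let $s_j$ list the positive rationals. For $l\ge1$, let $\cG_l$ consist of $f_{1/2}$ and the members of all $\cF_{j,k}$ with $j\le l$, $k\le l^2$ and $K_j2^{k\rho_j}\le2^l$. These sets increase, and $\log|\cG_l|\le2^{l+1}$. Put $v_l(f)=\min_{f'\in\cG_l}\mu(f\ne f')$. For rational $s$ and $g\in\cH^s$ we have $v_l(f_g)\le C_s2^{-l/\rho}$.

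For $f\in\bigcup_l\cG_l$, let $l(f)$ be the first level that contains $f$. With $M=3+\log n$, define
\[
\Pi_n(\{f\})\propto\exp[-M\{\Gamma(f)+2^{l(f)+1}\}],\qquad\Gamma(f)=\sum_{l\ge1}\{n2^lv_l(f)\}^{1/2}.
\]
This is proper, since $\sum_f\exp(-M2^{l(f)})\le1$.

By monotonicity and the continuity of $r$, it suffices to treat $\eta\in\cM^s_\kappa$ with $s$ rational. Let $\delta=n^{-r(s,\kappa)}$ and $r_*=\min\{r(s,1),r(s,\kappa)\}$. Let $l_0\le l_1$ be the least integers with $2^{l_0}\ge\delta^{-\rho/\kappa}$ and $2^{l_1}\ge n^{\rho/(1+\rho)}$. Split $\Gamma=\Gamma'+\Gamma''$ into the sums over $l<l_0$ and $l\ge l_0$, and put $S(f)=\{n2^{l_0}\mu(f\ne f^*)\}^{1/2}$. The triangle inequality, (\ref{margin}) and the identity $\delta^{-\rho/\kappa}=n\delta^{2-1/\kappa}$ give
\[
|\Gamma'(f)-\Gamma'(f^*)|\le3S(f),\qquad 2^{l_0}+S(f)\le Cn\big[\delta+\{\delta\Delta(f)\}^{1/2}\big].
\]

Apply (\ref{bern}) to all pairs from $\cG_l\cup\{f^*\}$, with weight $2^{l+3}$. Chain from $f^*$ to $f$ through the points nearest to $f$ in $\cG_{l_0},\cG_{l_0+1},\ldots$. With probability at least $1-\varepsilon$, for all $f$,
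\[
|\xi(f)|\le C\{S(f)+\Gamma''(f)+2^{l_0}+2^{l(f)}\}.
\]
The posterior mass of $f$ is proportional to $e^{\Psi(f)}$, where
\[
\Psi(f)=\log R_n(f)-M\{\Gamma(f)-\Gamma'(f^*)+2^{l(f)+1}\}.
\]
Once $M\ge C$, these inequalities imply
\[
\Psi(f)\le-bn\Delta(f)+C'M^2n\delta-M2^{l(f)} .
\]

Let $f^\circ$ be nearest to $f^*$ in $\cG_{l_1}$. Then $\Delta(f^\circ)\le Cn^{-r(s,1)}$. Also $v_l(f^\circ)\le C2^{-l/\rho}$ for $l<l_1$, and $v_l(f^\circ)=0$ for $l\ge l_1$. The quantity $(n2^{l(1-1/\rho)})^{1/2}$ is monotone in $l$. It is $O(n\delta)$ at $l_0$ and $O(n^{1-r(s,1)})$ at $l_1$. Hence $S(f^\circ)+\Gamma''(f^\circ)\le CMn^{1-r_*}$, and so $\Psi(f^\circ)\ge-CM^2n^{1-r_*}$. For $z<r_*$ we conclude that, on the same event,
\[
\Pi^n(\Delta>n^{-z})\le\exp(-bn^{1-z}+CM^2n^{1-r_*})\to0 .\quad\Box
\]

\section{DISCUSSION}

In this model the fixed $\alpha$ in (\ref{strong}) is more than a convenience of proof. It holds throughout the classes with $\kappa=1$, and there one prior attains the optimal exponent at every smoothness. Passing to (\ref{weak}) admits the classes with $\kappa>1$. On these no refinement of the analysis can give that prior, or any other fixed prior adaptive at $\kappa=1$, an exponent above $1/2$. The failure occurs at single distributions, and indeed on a residual set of them, as in the inconsistency theorem of Freedman (1965). Uniformity is assumed only for the well-specified distributions.

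Sufficient conditions that include uniform prior mass cannot be rescued by letting the prior depend on $n$, since Theorem \ref{th:lower} covers sequences. The priors of Proposition \ref{prop:seq} must therefore violate the usual prior mass condition at the optimal well-specified rate, uniformly over $\cH^s$, for each $s>D$. They attain the exponent of that rate nonetheless.

Theorem \ref{th:main} concerns exponents, and we do not know whether the logarithm in Theorem \ref{th:lower} is needed. The priors with patches serve to prove sharpness and are not proposed for practice. They use the geometric form of our margin condition, which supplies a region where $|\eta|$ is bounded below. The lower bounds hold a fortiori for the larger classes defined by (\ref{margin}) alone. Finally, our results concern the posterior distribution for a fixed $b$. They do not cover a prior on the noise level, a learning rate that varies with the data or with $n$, or point estimators such as the posterior majority vote.

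\section*{REFERENCES}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Boucheron, S., Lugosi, G. \& Massart, P. (2013). \textit{Concentration Inequalities}. Oxford University Press.
\item Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \textit{Electron. J. Statist.} \textbf{2}, 1281--99.
\item Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. \textit{Ann. Math. Statist.} \textbf{36}, 454--6.
\item Gr\"unwald, P. (2012). The safe Bayesian: learning the learning rate via the mixability gap. In \textit{Proc. 23rd Int. Conf. Algorithmic Learning Theory}. Springer.
\item Gr\"unwald, P. \& Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. \textit{Mach. Learn.} \textbf{66}, 119--49.
\item Gr\"unwald, P. \& Mehta, N. A. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \textit{J. Mach. Learn. Res.} \textbf{21}(56), 1--80.
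\item Kleijn, B. J. K. \& van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. \textit{Ann. Statist.} \textbf{34}, 837--77.
\item Li, M. \& Ghosal, S. (2017). Bayesian detection of image boundaries. \textit{Ann. Statist.} \textbf{45}, 2190--217.
\item Lian, H. (2007). On rates of convergence for posterior distributions under misspecification. arXiv:math/0702126.
\item Mammen, E. \& Tsybakov, A. B. (1999). Smooth discrimination analysis. \textit{Ann. Statist.} \textbf{27}, 1808--29.
\item Ramamoorthi, R. V., Sriram, K. \& Martin, R. (2015). On posterior concentration in misspecified models. \textit{Bayesian Anal.} \textbf{10}, 759--89.
\item Syring, N. \& Martin, R. (2020). Robust and rate-optimal Gibbs posterior inference on the boundary of a noisy image. \textit{Ann. Statist.} \textbf{48}, 1498--513.
\item Syring, N. \& Martin, R. (2023). Gibbs posterior concentration rates under sub-exponential type losses. \textit{Bernoulli} \textbf{29}, 1080--108.
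\item Talagrand, M. (2005). \textit{The Generic Chaining}. Springer.
\item Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. \textit{Ann. Statist.} \textbf{32}, 135--66.
\item Tsybakov, A. B. \& van de Geer, S. A. (2005). Square root penalty: adaptation to the margin in classification and in edge estimation. \textit{Ann. Statist.} \textbf{33}, 1203--24.
\item van der Vaart, A. W. \& Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\item Walker, S. G. (2003). On sufficient conditions for Bayesian consistency. \textit{Biometrika} \textbf{90}, 482--8.
\item Walker, S. G. (2004). New approaches to Bayesian consistency. \textit{Ann. Statist.} \textbf{32}, 2028--43.
\item Zhu, X. \& Srebro, N. (2025). Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. In \textit{Proc. 38th Conf. Learning Theory}.
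\end{list}

\end{document}
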